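# The Price of Treating Folds as Outliers: A Three-Halves Law for Line Spectral Estimation with Unlimited Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each fold of a modulo analog-to-digital converter (ADC) leaves a spike in the first-order difference of the samples. A line spectral estimator can use the known heights of these spikes, or it can treat them as outliers of unknown size. We determine the cost of the second choice. For a generic line spectrum with a large folding number $N$, the optimal variance of the frequencies, phases and amplitude ratios is multiplied by a factor of order $N^{3/2}$. For the amplitudes themselves the factor is of order $N^2$. The surviving information lies at the turning points of the waveform, and we compute it with its exact constant. A least squares estimator attains the bound and improves on outlier rejection by an unbounded factor. No other folding rule changes the exponent $3/2$, and the best one increases the information by only 3.27 dB.

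## I. Introduction

Line spectral estimation (LSE) recovers the frequencies and amplitudes of a few sinusoids from noisy samples. Its accuracy is limited by the noise of the ADC, which at a fixed bit depth is proportional to the range of the ADC. Unlimited sensing [1] folds the input into a small interval $[-\lambda,\lambda]$ before sampling. If the folds are undone exactly, each halving of $\lambda$ gains 6 dB.

There are two ways to undo them. The first uses the fact that fold heights are integer multiples of $2\lambda$. The second uses only the sparsity of the folds, and so tolerates inaccurate hardware. The Fourier–Prony method [2] is of the second kind and is exact without noise. Wang, Fang, Li and Leus [3] gave an LSE algorithm of each kind: a mixed-integer linear program, and a robust compressed sensing method in which folds are outliers. They observed that the latter ignores integrality, and compared the two through sampling conditions and simulations. This suggests a question: *how much information is lost by ignoring integrality?*

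The available Cramér–Rao bounds (CRBs) do not answer it. Cheng, Karlsson and Li [4] treat ideal folding with noise added before the fold. The closest work is by Guo and Bhandari [5], who model folds as impulsive noise and obtain the classical CRB multiplied by $(1-\cos\omega\Delta)^{-1}$, where $\Delta$ is the sampling interval. They assume that a vanishing fraction of the differences contain a fold, and they treat the differenced noise as white. To our knowledge, no attainable bound is known when folds of unknown height occur at a positive rate.

We find this bound and an estimator that attains it. The main result is its behaviour as $\lambda\to0$: the information is of order $\lambda^{3/2}$, except in the direction of the overall gain, where it is of order $\lambda^2$. The 6 dB per halving therefore shrinks to 1.5 dB for frequencies and disappears for amplitudes.

Sections II and III fix the notation and the model. Section IV analyses outlier rejection. Section V gives the optimal estimator and the main result, and Section VI treats other folding rules and harmonic grids. Section VII concludes, and the appendices contain the proofs.

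## II. Preliminaries

The ideal fold is $\mathcal M_\lambda(x)=x-2\lambda\lfloor x/(2\lambda)+1/2\rfloor$. It acts separately on the real and imaginary parts of a signal, which we call *channels*. We identify $\mathbb C^M$ with $\mathbb R^{2M}$ and write $\mathbf D$ for the first-order difference.

A *folding rule* for a real sequence $(f_m)$ is a partition of the indices into intervals, called *runs*, on each of which $f$ varies by at most $2\lambda$. Every converter that keeps its output in $[-\lambda,\lambda]$ by subtracting a piecewise constant function defines such a rule. The runs of the *ideal rule* are the maximal intervals on which $f_m-\mathcal M_\lambda(f_m)$ is constant. We use the ideal rule unless stated otherwise.

Let $\mathbf P$ be the orthogonal projection that subtracts the mean of each run, channel by channel. If $\operatorname{Var}_m(h)$ is the empirical variance of $h$ over the run containing $m$, then in one channel
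$$\|\mathbf P\mathbf h\|^2=\sum_{m=1}^M\operatorname{Var}_m(h).\tag{1}$$

## III. Problem Formulation

As in [3], the noise is added after folding:
$$y_m=\sum_{k=1}^K a_ke^{-j(\omega_km\Delta+\varphi_k)},\qquad \mathbf z=\mathbf y-\mathbf r+\mathbf v.\tag{2}$$
Here $a_k>0$, $0<\omega_1<\dots<\omega_K$, the $v_m\sim\mathcal{CN}(0,\sigma^2)$ are independent, and the residual $\mathbf r$ is constant on runs. The folding number is $N=\sum_ka_k/(2\lambda)$. With $T=M\Delta$, the parameter vector is
$$\mathbf b=(\log a_k,\ \varphi_k,\ T\omega_k)_{k=1}^K .$$
Throughout, we impose the sampling condition of [3, Theorem 2]:
$$\Delta\sum_ka_k\omega_k\le\lambda.\tag{3}$$

In the *outlier model*, the values of $\mathbf r$ on the runs are unknown and unrelated to $\mathbf b$. Equivalently, $\mathbf{Dz}=\mathbf{Dy}+\mathbf s+\mathbf{Dv}$, where $\mathbf s$ is an unknown vector supported on the folds. This is the formulation of [3, Section V]. Our lower bounds hold even if the support of $\mathbf s$ is revealed.

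For $\theta\in\mathbb T^K=(\mathbb R/2\pi\mathbb Z)^K$, put $F(\theta)=\sum_ka_k\cos\theta_k$. A dot denotes the derivative $\omega\cdot\nabla$, and $\mathbb E$ and $\Pr$ of functions on $\mathbb T^K$ refer to uniform $\theta$. The real channel is $f(t)=F(\varphi+t\omega)$, with samples $F(\theta_m)$, where $\theta_m=\varphi+m\Delta\omega$. The imaginary channel has the same form with all phases shifted by $\pi/2$.

The following assumptions hold everywhere except in Theorem 4.

**Assumption 1.** $K\ge2$, and $\omega_1\Delta,\dots,\omega_K\Delta,2\pi$ are rationally independent.

**Assumption 2.** The pair $(\dot F,\ddot F)$ has a bounded density near the origin.

Assumption 2 always holds for $K\ge5$, and it holds for almost all amplitudes otherwise (Appendix A). Assumption 1 gives Weyl's theorem: for a bounded, almost everywhere continuous function on $\mathbb T^K$, the averages along $\theta_m$ and along $\varphi+t\omega$ converge to its expectation.

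We fix the signal, let $M\to\infty$, and then let $\lambda\to0$, with any $\Delta=\Delta(\lambda)$ satisfying (3) and Assumption 1. Constants $c,C>0$ may depend on the signal.

## IV. Outlier Rejection-Based Approach

The simplest use of the outlier model deletes the differences that contain a fold and fits the others by ordinary least squares. This is the idealized form of the identify-and-reject strategy suggested in [3].

**Proposition 1.** Suppose the folds and the frequencies are known. For small $\lambda$ and large $M$, the covariance of this estimator of the complex amplitudes is at least
$$\frac{c\,\sigma^2}{M\lambda\Delta}\,\mathbf I .$$

*Proof.* See Appendix F. ∎

By (3), this exceeds the classical variance $\sigma^2/M$ by a factor of order at least $N^2$. That cancels the noise reduction obtained by folding. We next determine how much of this loss is unavoidable.

## V. Run-Centered Least Squares Approach

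### A. Motivation and Algorithm

Maximizing the likelihood over $\mathbf r$ amounts to centering each run, as in the classical within estimator for fixed effects [6]. A run of $n$ samples carries information of order $n^3$ about a slope, so a few long runs can outweigh all the others.

**Algorithm 1: Run-centered least squares**

1. In each channel, start a new run wherever the first-order difference exceeds $\lambda$ in magnitude.
2. Form the projection $\mathbf P$ for these runs.
3. Return a minimizer $\hat{\mathbf b}$ of $\|\mathbf P(\mathbf z-\mathbf y(\mathbf b))\|^2$, with the frequencies in increasing order.

The minimum is over $0\le a_k\le a_{\max}$ and $0\le\omega_k\le\omega_{\max}<\pi/\Delta$, with the true values in the interior. For known frequencies, Step 3 is a linear least squares problem.

### B. Theoretical Analysis

Let $\mathcal H$ be the real span of the functions $\cos\theta_k$ and $\sin\theta_k$. For $H\in\mathcal H$ and $h_m=H(\theta_m)$, define the information in the direction $H$ by
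$$\mathcal I_\lambda(H)=\limsup_{M\to\infty}\frac1M\|\mathbf P\mathbf h\|^2 .$$
For the ideal rule this is a limit and a quadratic form in $H$ (Appendix B). Without folds it would equal $\mathbb EH^2$.

The nondegenerate turning points of $f$ are the visits of $\varphi+t\omega$ to the hypersurface $\Sigma=\{\dot F=0,\ \ddot F\ne0\}$. Their rate is given by Rice's measure [7],
$$d\nu=\frac{|\ddot F|}{(2\pi)^K\|\nabla\dot F\|}\,dS,$$
where $dS$ is surface measure on $\Sigma$. Define
$$Q(H)=\int_\Sigma\frac{\dot H^2}{|\ddot F|^{3/2}}\,d\nu .$$

**Theorem 1 (three-halves law).** For every $H\in\mathcal H$, $Q(H)$ is finite and
$$\mathcal I_\lambda(H)=\frac83\,\lambda^{3/2}Q(H)+o(\lambda^{3/2}).\tag{4}$$
Moreover, $Q(H)=0$ if and only if $H$ is a multiple of $F$. In that direction,
$$\big(\tfrac19-o(1)\big)\lambda^2\le\mathcal I_\lambda(F)\le\lambda^2,\tag{5}$$
and $\mathcal I_\lambda(F)\sim\lambda^2/3$ if $\Delta=o(\lambda)$.

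*Proof.* See Appendix C. ∎

The exponent has a simple origin. A typical run lasts a time of order $\lambda$ and contributes a variance of order $\lambda^2$ to (1). Runs near a turning point last a time of order $\lambda^{1/2}$ and contribute a variance of order $\lambda$. They contain a fraction of order $\lambda^{1/2}$ of the samples.

The form $\mathcal I_\lambda$ determines the optimal error. For $\mathbf d=(d_k^a,d_k^\varphi,d_k^\omega)_k$, define the symmetric matrix $\boldsymbol\Gamma$ by
$$\mathbf d^T\boldsymbol\Gamma\mathbf d=\int_0^1\mathcal I_\lambda(H_s)\,ds,\qquad H_s=\sum_ka_k\big(d_k^a\cos\theta_k-(d_k^\varphi+sd_k^\omega)\sin\theta_k\big).\tag{6}$$

**Theorem 2.** Fix a small $\lambda$ and let $M\to\infty$, with $\sigma=\sigma_M>0$ bounded. Let $\mathbf b_0$ be the true parameter and $\mathbf r_0$ its ideal residual. Then $\boldsymbol\Gamma$ is positive definite, and the following hold.

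(a) For every $\epsilon>0$, every vector $\mathbf g$ and every sequence of estimators $\hat g$,
$$\liminf_{M\to\infty}\ \sup_{\mathbf b,\mathbf r}\ \frac{4M}{\sigma^2}\,\mathbb E_{\mathbf b,\mathbf r}(\hat g-\mathbf g^T\mathbf b)^2\ \ge\ \mathbf g^T\boldsymbol\Gamma^{-1}\mathbf g .$$
The supremum is over $\|\mathbf b-\mathbf b_0\|\le\epsilon$ and over residuals that are constant on the runs of $\mathbf r_0$ and satisfy $\|\mathbf r-\mathbf r_0\|_\infty\le\epsilon$.

(b) If Steps 2 and 3 use these runs, then for any residual that is constant on them,
$$\frac{2\sqrt M}{\sigma}(\hat{\mathbf b}-\mathbf b_0)\ \Rightarrow\ \mathcal N(\mathbf 0,\boldsymbol\Gamma^{-1}).$$

(c) Suppose each fold height is within $\epsilon$ of its ideal value, and $\mu=\lambda-\Delta\sum_ka_k\omega_k-\epsilon>0$. Then Step 1 finds these runs with probability at least $1-2Me^{-\mu^2/(2\sigma^2)}$.

*Proof.* See Appendix D. ∎

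Thus $\sigma^2\boldsymbol\Gamma^{-1}/(4M)$ is the exact asymptotic CRB of the outlier model, however small the allowed deviation $\epsilon$ may be.

**Corollary 1.** As $\lambda\to0$,
$$\operatorname{CRB}(\omega)\sim\frac{9\sigma^2}{8M^3\Delta^2\lambda^{3/2}}\,\mathbf R^{-1},\qquad R_{kl}=a_ka_l\omega_k\omega_l\int_\Sigma\frac{\cos\theta_k\cos\theta_l}{|\ddot F|^{3/2}}\,d\nu .$$
The bounds for the phases and the amplitude ratios are of order $\sigma^2/(M\lambda^{3/2})$. For each amplitude,
$$\operatorname{CRB}(\log a_k)\sim\frac{\sigma^2}{4M\,\mathcal I_\lambda(F)}\asymp\frac{\sigma^2}{M\lambda^2}.$$

*Proof.* See Appendix D. ∎

For comparison, suppose the heights are known to be $\pm2\lambda$. Whenever Step 1 succeeds, adding them back recovers $\mathbf y+\mathbf v$ up to a constant, and the classical CRB is attained. The table summarizes the results. Its last column takes $\sigma$ proportional to the ADC range and compares converters with equal $M$ and $\Delta$.

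| Method and parameters | Variance over classical CRB | Gain over a conventional ADC |
|---|---|---|
| Known heights | $1$ | 6 dB per doubling of $N$ |
| Outlier model: frequencies, phases, ratios | $\asymp N^{3/2}$ | 1.5 dB per doubling of $N$ |
| Outlier model: amplitudes | $\asymp N^2$ | bounded |
| Outlier rejection (Section IV) | $\ge cN^2$ | bounded |

## VI. Other Folding Rules and Harmonic Grids

### A. The Best Folding Rule

Hysteresis [8] moves the folds and can lengthen the runs at turning points. The next theorem limits what any such design can achieve, even one that knows the whole input in advance.

**Theorem 3.** For every choice of folding rules and every $H\in\mathcal H$,
$$\limsup_{\lambda\to0}\lambda^{-3/2}\mathcal I_\lambda(H)\le\Big(4+\frac2\pi\zeta(3/2)\Big)Q(H),$$
where $\zeta$ is the Riemann zeta function. The constant is best possible.

*Proof.* See Appendix E. ∎

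The constant is $5.663\ldots$, which is 3.27 dB above the constant $8/3$ of the ideal rule.

### B. Harmonic Grids

The simulations in [3] use multiples of one frequency, so Assumption 1 fails for them. The same two scales appear in that case, but more directions can fall to the lower one.

**Theorem 4.** Let $K\ge1$, and suppose that $f$ has period $T_0$ with $\Delta/T_0$ irrational. Suppose that the zeros $t_1,\dots,t_J$ of $f'$ in one period are simple. Uniformly over $h$ in a fixed finite-dimensional space of zero-mean $T_0$-periodic trigonometric polynomials,
$$\lim_{M\to\infty}\frac1M\|\mathbf P\mathbf h\|^2\asymp\lambda^{3/2}\sum_{i=1}^Jh'(t_i)^2+\lambda^2\|h\|^2 .$$

*Proof.* See Appendix F. ∎

However large the dictionary is, the information from one channel is therefore of order $\lambda^2$ on a subspace of codimension at most $J$.

## VII. Conclusions

We determined the cost of treating folds as outliers in LSE. The variance grows by a factor of order $N^{3/2}$ for frequencies, phases and amplitude ratios, and of order $N^2$ for amplitudes. Run-centered least squares attains these limits, and no folding rule improves the exponent $3/2$. The results are asymptotic and concern the outlier model. Methods that use calibrated fold heights, or a stochastic model of their errors, are not subject to the bound.

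## Appendix A: Discussion of Assumption 2

As in [3, Appendix A], independence of the phases makes the characteristic function a product of Bessel functions. For $(\dot F,\ddot F)$ it is
$$\prod_kJ_0\Big(a_k\omega_k\sqrt{u^2+\omega_k^2v^2}\Big)=O\big(\|(u,v)\|^{-K/2}\big).$$
This is integrable for $K\ge5$, so the density is bounded.

For any $K$, the map $(a,\theta)\mapsto(\dot F,\ddot F)$ is a submersion, as one sees by varying only $(a_1,\theta_1)$. By the parametric form of Sard's theorem, the origin is a regular value of $\theta\mapsto(\dot F,\ddot F)$ for almost every $a$. Compactness of $\mathbb T^K$ then gives a bounded density near the origin.

## Appendix B: Two Lemmas

Let $n_m$ be the size of the run containing $m$, and let $\ell_m=(n_m-1)\Delta$. Taylor's formula gives
$$\operatorname{Var}_m(h)=\tfrac1{12}\,h'(m\Delta)^2\,\ell_m(\ell_m+2\Delta)+O(\ell_m^3).\tag{7}$$

**Lemma 1.** Let $\lambda$ be small. Assumptions 1 and 2 are not needed here.

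(a) For every folding rule, $\ell_m^2\le CW(\theta_m)$, where
$$W=\min\{\lambda^2/\dot F^2,\ \lambda/|\ddot F|,\ \lambda^{1/K}\}.$$

(b) Fix $\eta>0$. For an ideal run other than the first or last, $|\dot F(\theta_m)|\ge\eta$ implies $n_m\ge2$ and
$$(1-o(1))(n_m-1)\Delta\le\frac{2\lambda}{|\dot F(\theta_m)|}\le(1+o(1))(n_m+1)\Delta .$$
In particular, $\ell_m\asymp\lambda$.

*Proof.* (a) The span of $1,\cos\omega_kt,\sin\omega_kt$ is the solution space of a constant-coefficient differential equation of order $2K+1$. It has a basis $e_i(t)=t^i+O(t^{2K+1})$, $0\le i\le2K$. As $s\to0$, the matrix $[e_i(ps)/s^i]_{p,i=0}^{2K}$ tends to an invertible Vandermonde matrix. Hence, for some $s_0\in(0,1]$ and all $0<|s|\le s_0$,
$$|s|^i|f^{(i)}(t)|\le C\max_{0\le p\le2K}|f(t+ps)-f(t)|,\qquad1\le i\le2K.$$

If $n_m\le4K$, then $\ell_m\le C\lambda$ by (3), and the claim follows. Otherwise take $t=m\Delta$, let $|s|$ be the largest multiple of $\Delta$ not exceeding $\min\{\ell_m/(4K),s_0\}$, and direct $s$ toward the farther end of the run. All points $t+ps$ are samples of the run, so $|s|^i|f^{(i)}(t)|\le C\lambda$.

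By compactness and uniqueness for the differential equation, $\max_{1\le i\le2K}|f^{(i)}(t)|\ge c$. Thus $|s|\le C\lambda^{1/(2K)}$. For small $\lambda$ this forces $\ell_m/(4K)<s_0$, and so $\ell_m\le8K|s|$. This gives the third bound, and $i=1,2$ give the other two.

(b) By (a), $f'=(1+o(1))\dot F(\theta_m)$ between the two samples adjacent to the run. These samples lie on opposite sides of a cell of width $2\lambda$, so their values differ by more than $2\lambda$. The endpoints of the run differ by at most $2\lambda$. This proves the inequalities. Each step changes $f$ by at most $\lambda$, so $n_m\ge2$. ∎

For fixed $\lambda$, runs have bounded length, so the first and last runs do not affect averages. For the ideal rule, $(\mathbf{Ph})_m$ is otherwise a bounded function of $\theta_m$, continuous outside finitely many translates of level sets of $F$. Weyl's theorem shows that $\mathcal I_\lambda$ is a limit, and hence a quadratic form.

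The second lemma concerns the runs of a parabola. Put
$$\gamma(x)=\sqrt{x+1}-\sqrt x,\qquad V(x)=\sum_{p\ge0}\gamma(x+p)^3,\qquad\psi(u)=8u^{3/2}+2V(u).$$
Then $\psi(u)$ is the sum of the cubed lengths of the intervals into which the points $\pm\sqrt{u+p}$, $p=0,1,\dots$, divide $\mathbb R$.

**Lemma 2.** We have $\int_0^1\psi=4$ and $\psi(1)=6+\frac3\pi\zeta(3/2)$. If $w^2$ varies by at most $1$ on each of a family of disjoint intervals $U\subset\mathbb R$, then $\sum|U|^3\le\psi(1)$.

*Proof.* The substitution $v=\gamma(x)$ has inverse $x=(v^{-1}-v)^2/4$ and gives $\int_0^\infty\gamma^3=\frac12\int_0^1(1-v^4)\,dv=\frac25$. Hence $\int_0^1\psi=\frac{16}5+\frac45=4$.

The series $V(0)$ goes back to Ramanujan [9]. Sum the identity
$$\gamma(p)^3=4\big((p+1)^{3/2}-p^{3/2}\big)-3\big(\sqrt p+\sqrt{p+1}\big)$$
and use $\sum_{p\le n}\sqrt p=\frac23n^{3/2}+\frac12\sqrt n+\zeta(-\frac12)+o(1)$. This gives $V(0)=-6\zeta(-\frac12)=\frac3{2\pi}\zeta(\frac32)$. Since $V(1)=V(0)-1$, the value of $\psi(1)$ follows.

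For the last claim, we may assume that one interval contains $0$, adding $\{0\}$ if necessary. Let its endpoints be $-\sqrt{x'}$ and $\sqrt x$, with $x,x'\le1$. The map $w\mapsto w^2$ sends any $n$ intervals to its right into a subset of $[x,\infty)$ of measure at most $n$. Their total length is therefore at most $\sqrt{x+n}-\sqrt x$.

Thus the lengths on the right are weakly majorized by $(\gamma(x+p))_{p\ge0}$. Cubing is convex and increasing, so their cubes sum to at most $V(x)$. The same holds on the left, and so
$$\sum|U|^3\le(\sqrt x+\sqrt{x'})^3+V(x)+V(x')\le\tfrac12\big(\psi(x)+\psi(x')\big).$$
The function $\gamma$ is positive and convex, so $\psi$ is convex. Since $\psi(0)=\psi(1)-6$, its maximum on $[0,1]$ is $\psi(1)$. ∎

## Appendix C: Proof of Theorem 1

Write $\langle\cdot\rangle$ for the upper limit of the mean over $m\le M$. Steps 1 and 2 hold for every folding rule.

**Step 1: Localization.** Fix a small $\eta>0$. For $s>\lambda/\eta$, Assumption 2 gives
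$$\Pr\big(W>s^2,\ |\ddot F|\le2\eta\big)\le C\,\frac\lambda s\,\min\Big\{\eta,\frac\lambda{s^2}\Big\}.$$
Integrating against $2s\,ds$ yields
$$\mathbb E\big[W;\,|\ddot F|\le2\eta\big]\le C\sqrt\eta\,\lambda^{3/2}+\lambda^2/\eta^2.\tag{8}$$

Let $\Sigma_\eta=\Sigma\cap\{|\ddot F|\ge\eta/2\}$. Since $f'''$ is bounded, there is $\tau_0>0$ such that the map $(\xi,\tau)\mapsto\xi+\tau\omega$ on $\Sigma_\eta\times[-\tau_0,\tau_0]$ has the following properties:

- It is injective.
- On its image, $|\dot F|\ge\eta|\tau|/4$.
- Its image contains $\{|\ddot F|\ge\eta,\ |\dot F|\le\eta\tau_0/2\}$.

Its Jacobian is $|\ddot F|/\|\nabla\dot F\|$ evaluated at $\xi$, so it carries $d\nu\,d\tau$ to the uniform measure. Let $t_i$ be the turning times and $\xi_i=\varphi+t_i\omega$. Weyl's theorem in these coordinates gives
$$\frac1T\sum_{0<t_i\le T}\Phi(\xi_i)\to\int\Phi\,d\nu\tag{9}$$
for every bounded, $\nu$-almost everywhere continuous $\Phi$ with compact support in $\Sigma$.

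Put $\rho(\xi)=\sqrt{4\lambda/|\ddot F(\xi)|}$ and fix an integer $L\ge1$. Call the part of the image with $|\tau|\le L\rho(\xi)$ the *core*. Using $W\le\lambda^2/\dot F^2$, we get
$$\mathbb E\big[W;\,|\ddot F|\ge\eta,\ \text{outside the core}\big]\le C_\eta\big(\lambda^{3/2}/L+\lambda^2\big).\tag{10}$$
The core has measure $O(\sqrt\lambda)$, and $W=O(\lambda)$ on it. With (8) and (10), this proves $\mathbb EW=O(\lambda^{3/2})$.

For every $\delta>0$, we have $\mathbb E\sqrt W\le\lambda/\delta+\big(\Pr(|\dot F|\le\delta)\,\mathbb EW\big)^{1/2}$. Hence Lemma 1 and Weyl's theorem give
$$\langle\ell^2\rangle=O(\lambda^{3/2}),\qquad\langle\ell^3\rangle=o(\lambda^{3/2}),\qquad\langle\ell\rangle=o(\lambda^{3/4}).\tag{11}$$
By (1), (3), (7) and (11),
$$\mathcal I_\lambda(H)=\tfrac1{12}\langle\dot H^2\ell^2\rangle+o(\lambda^{3/2}).\tag{12}$$

**Step 2: Rescaling.** Choose a continuous $\chi:\mathbb T^K\to[0,1]$ that vanishes where $|\ddot F|\le\eta$ and equals $1$ where $|\ddot F|\ge2\eta$. By (8) and (10), inserting $\chi$ in (12) and keeping only core samples changes the result by at most
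$$\big(C\sqrt\eta+C_\eta/L+o(1)\big)\lambda^{3/2}.\tag{13}$$

Near a turning time with $\xi_i\in\Sigma_\eta$, put $\rho_i=\rho(\xi_i)$ and $w=(t-t_i)/\rho_i$. The core samples are those with $|w|\le L$. On them, $\chi\dot H^2$ differs from its value at $\xi_i$ by $o(1)$. By Lemma 1, their runs lie in $|w|\le L+C$. In this range the sample spacing in $w$ is $O(\sqrt\lambda)$, $f$ is monotone on each side of $t_i$, and
$$\frac{|f(t)-f(t_i)|}{2\lambda}=w^2\big(1+O(\sqrt\lambda)\big).\tag{14}$$
These estimates are uniform in $i$. It remains to evaluate
$$S_i=\Delta\sum_{m:\,|w_m|\le L}\ell_m^2 .$$

**Step 3: The ideal rule.** For $\xi\in\Sigma$, let $2\lambda u_\lambda(\xi)\in(0,2\lambda]$ be the distance from $F(\xi)$ to the next odd multiple of $\lambda$ in the direction of the sign of $\ddot F(\xi)$. Write $u_i=u_\lambda(\xi_i)$. By (14), $f$ crosses the folding levels at
$$w=\pm\sqrt{u_i+p}\,\big(1+O(\sqrt\lambda)\big).$$
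If $u_i\ge\sqrt\lambda$, each interval between crossings contains samples, so these intervals are the runs. Then
$$S_i=\rho_i^3\big(\psi_L(u_i)+o(1)\big).$$
Here $\psi_L(u)$ is the integral over $|w|\le L$ of the squared length of the interval containing $w$ in the partition by $\pm\sqrt{u+p}$. Note that $\psi_L\uparrow\psi$ as $L\to\infty$. If $u_i<\sqrt\lambda$, we still have $S_i=O(\rho_i^3)$.

We next show that $u_\lambda$ becomes uniformly distributed. At a critical point of $F|_\Sigma$ we have $\nabla F=\kappa\nabla\dot F$ for some $\kappa$. The inner product with $\omega$ gives $0=\kappa\ddot F$. Hence $\nabla F=0$, which means $\theta\in\{0,\pi\}^K$.

Since $\dim\Sigma\ge1$, this finite set is $\nu$-null. Therefore $F$ maps $\nu$ to an absolutely continuous measure, and $u_\lambda$ is $\nu$-almost everywhere continuous. Apply the Riemann–Lebesgue lemma separately on $\{\ddot F>0\}$ and $\{\ddot F<0\}$. For continuous $\Phi$ with compact support, it gives
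$$\int\Phi\,\psi_L(u_\lambda)\,d\nu\to\int\Phi\,d\nu\int_0^1\psi_L,\qquad\nu(u_\lambda\le\sqrt\lambda)\to0 .$$

By (9) and $\rho^3=8\lambda^{3/2}|\ddot F|^{-3/2}$, the core contributes to (12) the amount
$$\frac23\,\lambda^{3/2}\int_0^1\psi_L\ \int_\Sigma\frac{\chi\dot H^2}{|\ddot F|^{3/2}}\,d\nu+o(\lambda^{3/2}).\tag{15}$$
By (11), the coefficient of $\lambda^{3/2}$ is bounded independently of $L$ and $\eta$, so $Q(H)<\infty$. Let $\lambda\to0$, then $L\to\infty$, then $\eta\to0$. Now (13) and $\int_0^1\psi=4$ give (4).

**Step 4: The null space.** Clearly $Q(F)=0$. Conversely, let $H=\sum_k(p_k\cos\theta_k+q_k\sin\theta_k)$ satisfy $Q(H)=0$. Then $\dot H$ vanishes on the closure of $\Sigma$.

Near each point of $\{0,\pi\}^K$, the set $\{\dot F=0\}$ is a smooth hypersurface. If $\ddot F$ vanished on an open piece of it, $\omega$ would be tangent to that piece. A nonzero sum of sinusoids would then vanish on an interval, which is impossible. Hence $\{0,\pi\}^K$ lies in the closure of $\Sigma$. This gives $\sum_k\pm\omega_kq_k=0$ for all choices of signs, so $q=0$.

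Near $\theta=0$ we have $\ddot F\ne0$. In the coordinates $\sin\theta_k$, the set $\Sigma$ is there the hyperplane $\sum_ka_k\omega_k\sin\theta_k=0$. The linear form $\sum_kp_k\omega_k\sin\theta_k$ vanishes on it, so $p$ is a multiple of $a$.

**Step 5: The gain direction.** The values of $f$ on a run lie in an interval of length $2\lambda$, so $\operatorname{Var}_m(f)\le\lambda^2$. Where $|\dot F(\theta_m)|\ge\eta$, Lemma 1(b) and (7) give
$$\operatorname{Var}_m(f)\ge\frac{\lambda^2}3\,\frac{n_m-1}{n_m+1}-o(\lambda^2)\ge\frac{\lambda^2}9-o(\lambda^2).$$
If $\Delta=o(\lambda)$, they give $\operatorname{Var}_m(f)\sim\lambda^2/3$ there. The other samples have density $\Pr(|\dot F|<\eta)$, which tends to $0$ with $\eta$. This proves (5) and the last claim. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

**The matrix $\boldsymbol\Gamma$.** Let $\mathbf J(\mathbf b)$ be the Jacobian of $\mathbf y(\mathbf b)$. Near $\mathbf b_0$, the first and second derivatives of $y_m$ are bounded uniformly in $m\le M$. In the real channel, $\mathbf J(\mathbf b_0)\mathbf d$ has entries $H_{m/M}(\theta_m)$. The imaginary channel is the same with shifted phases. Since $m/M$ varies by $O(1/M)$ on a run, Weyl's theorem gives
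$$\frac1{2M}\mathbf J(\mathbf b_0)^T\mathbf P\mathbf J(\mathbf b_0)\to\boldsymbol\Gamma.\tag{16}$$

The function $F$ is even, so $\theta\mapsto-\theta$ combined with time reversal preserves the runs. As functions of $\theta_m$, centered cosines are therefore even and centered sines are odd. Their cross terms vanish, and
$$\boldsymbol\Gamma=\operatorname{diag}\left(\mathbf E^c,\ \begin{pmatrix}1&1/2\\1/2&1/3\end{pmatrix}\otimes\mathbf E^s\right).$$
Here $\mathbf E^c$ and $\mathbf E^s$ are the matrices of $\mathcal I_\lambda$ on $(a_k\cos\theta_k)_k$ and $(a_k\sin\theta_k)_k$.

By Theorem 1, $\mathbf E^s\sim\frac83\lambda^{3/2}\mathbf R$ with $\mathbf R$ positive definite. The phase and frequency blocks of $\boldsymbol\Gamma^{-1}$ are $4(\mathbf E^s)^{-1}$ and $12(\mathbf E^s)^{-1}$. This gives the phase and frequency statements of Corollary 1.

For $\mathbf E^c$, use the coordinates $\log a_k$ and $\log(a_l/a_k)$, $l\ne k$. The first diagonal entry is $\mathcal I_\lambda(F)\asymp\lambda^2$. The complementary block, divided by $\lambda^{3/2}$, has a positive definite limit. The cross terms are at most $C\lambda\langle\ell\rangle=o(\lambda^{7/4})$ by (11), so they vanish after both blocks are normalized. This completes Corollary 1 and shows that $\boldsymbol\Gamma$ is positive definite.

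**Part (a).** Put $\mathbf d=\boldsymbol\Gamma^{-1}\mathbf g$. For $|s|\le s_0$, define
$$\mathbf b_s=\mathbf b_0+s\mathbf d,\qquad\mathbf r_s=\mathbf r_0+(\mathbf I-\mathbf P)\big(\mathbf y(\mathbf b_s)-\mathbf y(\mathbf b_0)\big).$$
The operator $\mathbf I-\mathbf P$ averages over runs, so $\|\mathbf r_s-\mathbf r_0\|_\infty=O(s_0)$ uniformly in $M$. These pairs are thus admissible for small $s_0$. The mean of $\mathbf z$ is a constant plus $\mathbf P\mathbf y(\mathbf b_s)$. By (16), the Fisher information for $s$ is
$$I(s)=\frac{4M}{\sigma^2}\big(\mathbf d^T\boldsymbol\Gamma\mathbf d+O(s_0)+o(1)\big).$$
The van Trees inequality [10], with the squared-cosine prior on $[-s_0,s_0]$, bounds the maximal risk below by
$$\frac{(\mathbf g^T\mathbf d)^2}{\max_sI(s)+\pi^2/s_0^2}.$$
Let $M\to\infty$ and then $s_0\to0$.

**Part (b).** We follow the classical argument for sinusoidal regression [11], with an extra step to control $\mathbf P$. The vector $\mathbf{Pv}$ is Gaussian with covariance at most $(\sigma^2/2)\mathbf I$. A union bound on a grid and Bernstein's inequality for trigonometric polynomials give
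$$\sup_x\Big|\sum_m(m/M)^p(\mathbf{Pv})_me^{jxm}\Big|=O_P\big(\sigma\sqrt{M\log M}\big),\qquad p=0,1,2.\tag{17}$$
Put $\mathbf e=\mathbf y(\hat{\mathbf b})-\mathbf y(\mathbf b_0)$. Since $\mathbf{Pr}=0$, optimality and (17) give $\|\mathbf{Pe}\|^2\le2\mathbf e^T\mathbf{Pv}=o_P(M)$.

We claim that $\|\mathbf{De}\|\le C_\lambda\|\mathbf{Pe}\|$ for large $M$. Choose $\theta$ with $F(\theta)\in2\lambda\mathbb Z$ and $F(\theta)>F(0)-2\lambda$. Then $\dot F(\theta)=O(\sqrt\lambda)$, so $F$ changes by $O(\lambda^{3/2})<\lambda$ over the next $4K$ samples. Hence every point of some open set starts a block of $4K+1$ samples without a fold. By Assumption 1, each channel visits this set with bounded gaps.

Within such a block, $\mathbf{De}$ and $\mathbf{DPe}$ agree. Each channel of $\mathbf{De}$ satisfies a linear recurrence of order $4K$ whose characteristic roots lie on the unit circle. Its coefficients are bounded by $2^{4K}$, whether it is run forward or backward. Every entry of $\mathbf{De}$ is therefore bounded by a constant times the norm of $\mathbf{Pe}$ on the nearest block. Summing squares proves the claim, and so $\|\mathbf{De}\|^2=o_P(M)$.

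Now consider any sequence of estimates with $\|\mathbf{De}\|^2/M\to0$, and write $\alpha_k=a_ke^{-j\varphi_k}$. Correlating $\mathbf{De}$ with the $k$th true sinusoid shows that some estimated frequency lies within $O(1/M)$ of $\omega_k$. By the ordering, it is $\hat\omega_k$. Any joint limit point $(\alpha_k',\kappa_k)_k$ of $(\hat\alpha_k,T(\hat\omega_k-\omega_k))_k$ satisfies
$$\sum_k|1-e^{-j\omega_k\Delta}|^2\int_0^1|\alpha_k'e^{-j\kappa_ks}-\alpha_k|^2\,ds=0.$$
Thus $\alpha_k'=\alpha_k$ and $\kappa_k=0$. It follows that $\hat{\mathbf b}-\mathbf b_0\to0$ in probability, with phases taken modulo $2\pi$.

With probability tending to one, the normal equations $\mathbf J(\hat{\mathbf b})^T\mathbf{Pe}=\mathbf J(\hat{\mathbf b})^T\mathbf{Pv}$ hold. By Taylor's formula, (16) and (17), they read
$$2M\big(\boldsymbol\Gamma+o_P(1)\big)(\hat{\mathbf b}-\mathbf b_0)=\mathbf J(\mathbf b_0)^T\mathbf{Pv}.$$
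The right side is centered Gaussian with covariance $\sigma^2M(\boldsymbol\Gamma+o(1))$. This proves (b).

**Part (c).** Without noise, a difference has magnitude at most $\lambda-\mu$ within a run and at least $\lambda+\mu$ at a fold. Each of the fewer than $2M$ real noise differences is $\mathcal N(0,\sigma^2)$, and so has magnitude at least $\mu$ with probability at most $e^{-\mu^2/(2\sigma^2)}$. A union bound completes the proof. ∎

## Appendix E: Proof of Theorem 3

We use Steps 1 and 2 of Appendix C. In the variable $w$, the runs that meet the $i$th core span disjoint intervals $U$ of bounded total length. By (14), $w^2$ varies by at most $1+o(1)$ on each of them. After rescaling by a factor $1+o(1)$, Lemma 2 gives
$$S_i\le\rho_i^3\sum_U\big(|U|+\Delta/\rho_i\big)|U|^2\le\rho_i^3\big(\psi(1)+o(1)\big).$$
Hence (15) holds as an upper bound with $\psi(1)$ in place of $\int_0^1\psi_L$. The same limits give the constant $\frac23\psi(1)=4+\frac2\pi\zeta(3/2)$.

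For sharpness, modify the ideal rule near each turning time with $\xi_i\in\Sigma_\eta$. Place cuts where $|f(t)-f(t_i)|=2\lambda p$ for $p=1,\dots,L^2$, and remove all other cuts between the outermost two. For small $\lambda$ these windows are disjoint, so the result is a folding rule. It has $S_i=\rho_i^3(\psi_L(1)+o(1))$. Letting $L\to\infty$ and $\eta\to0$ shows that the constant cannot be lowered. ∎

## Appendix F: Proofs of Proposition 1 and Theorem 4

**Proposition 1.** Let $\mathbf X$ be the real design matrix of the differences, with the rows at folds set to zero. The covariance is $\frac{\sigma^2}2\mathbf G^{-1}\mathbf B\mathbf G^{-1}$, where
$$\mathbf G=\mathbf X^T\mathbf X\preceq CM\Delta^2\mathbf I,\qquad\mathbf B=\mathbf X^T\mathbf D\mathbf D^T\mathbf X .$$
A unit vector $\mathbf d$ corresponds in the real channel to some $H\in\mathcal H$ with unit coefficient norm. By compactness, there is $\eta>0$ such that $\Pr(|\dot F|>\eta,\ |\dot H|>\eta)\ge\eta$ for all such $H$.

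By Lemma 1(b), a run containing a sample from this event has between $2$ and $C\lambda/\Delta$ samples. Asymptotically there are therefore at least $cM\Delta/\lambda$ such runs. At the last sample of each, the entry of $\mathbf D^T\mathbf X\mathbf d$ equals the last difference of $h$ within the run. This has magnitude at least $\eta\Delta/2$ for small $\lambda$.

The limit of $\mathbf B/M$ exists by Weyl's theorem, and is thus at least $c(\Delta^3/\lambda)\mathbf I$. Hence, for large $M$,
$$\mathbf G^{-1}\mathbf B\mathbf G^{-1}\succeq\frac{cM\Delta^3}\lambda\,\mathbf G^{-2}\succeq\frac c{M\lambda\Delta}\,\mathbf I .\qquad∎$$

**Theorem 4.** The sample times are equidistributed modulo $T_0$. Let $\tau$ be the distance from $m\Delta$ to the nearest turning time $t_i$. Since the turning points are nondegenerate, Lemma 1 gives $\ell_m^2\le C\min\{\lambda^2/\tau^2,\lambda\}$. On the run, $|h'|\le|h'(t_i)|+C(\tau+\ell_m)\|h\|$. Therefore
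$$\operatorname{Var}_m(h)\le C\,h'(t_i)^2\min\{\lambda^2/\tau^2,\lambda\}+C\lambda^2\|h\|^2 .$$
Averaging over a period gives the upper bound.

For the lower bound, first fix an interval on which $f'$ is bounded away from zero. There, Lemma 1(b) and (7) give $\operatorname{Var}_m(h)\ge c\lambda^2h'(m\Delta)^2-C\lambda^3\|h\|^2$. The $L^2$ norm of $h'$ on this interval is a norm on the given space. The limit is thus at least $c\lambda^2\|h\|^2$.

Next consider the samples with $2\le w\le3$ near $t_i$. They have density of order $\sqrt\lambda$, and by (14) their runs have $\ell_m\asymp\sqrt\lambda$. On these runs $|h'-h'(t_i)|\le C\sqrt\lambda\|h\|$, so $\operatorname{Var}_m(h)\ge c\lambda h'(t_i)^2-C\lambda^2\|h\|^2$. The limit is thus also at least
$$c\lambda^{3/2}\sum_ih'(t_i)^2-C\lambda^{5/2}\|h\|^2 .$$
Averaging the two lower bounds completes the proof. ∎

## References

[1] A. Bhandari, F. Krahmer, and R. Raskar, "On unlimited sampling and reconstruction," *IEEE Trans. Signal Process.*, vol. 69, pp. 3827–3839, 2021.

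[2] A. Bhandari, F. Krahmer, and T. Poskitt, "Unlimited sampling from theory to practice: Fourier-Prony recovery and prototype ADC," *IEEE Trans. Signal Process.*, vol. 70, pp. 1131–1141, 2022.

[3] H. Wang, J. Fang, H. Li, and G. Leus, "Line spectral estimation with unlimited sensing," arXiv:2408.06597, 2024.

[4] Y. Cheng, J. Karlsson, and J. Li, "Cramér-Rao bound for signal parameter estimation from modulo ADC generated data," *IEEE Trans. Signal Process.*, vol. 72, pp. 4268–4285, 2024.

[5] R. Guo and A. Bhandari, "USF spectral estimation: Prevalence of Gaussian Cramér-Rao bounds despite modulo folding," in *Proc. IEEE Statistical Signal Processing Workshop*, 2025, pp. 51–55.

[6] J. M. Wooldridge, *Econometric Analysis of Cross Section and Panel Data*. MIT Press, 2002.

[7] S. O. Rice, "Mathematical analysis of random noise," *Bell Syst. Tech. J.*, vol. 24, pp. 46–156, 1945.

[8] D. Florescu, F. Krahmer, and A. Bhandari, "The surprising benefits of hysteresis in unlimited sampling: Theory, algorithms and experiments," arXiv:2111.12675, 2021.

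[9] S. Ramanujan, "On the sum of the square roots of the first $n$ natural numbers," *J. Indian Math. Soc.*, vol. 7, pp. 173–175, 1915.

[10] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[11] A. M. Walker, "On the estimation of a harmonic component in a time series with stationary independent residuals," *Biometrika*, vol. 58, pp. 21–36, 1971.
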